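\documentclass[11pt,a4paper]{article}
\title{When Total Variation Convergence\\ Preserves Models with Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\cd}{\,|\,}
\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Mbar}{\overline{M}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\maketitle

\begin{abstract}
This paper asks when the set of observed distributions of a Bayesian network with hidden variables is closed in total variation, the variables being arbitrary real random variables. For quasi-Markovian networks, where each observed variable has exactly one hidden parent, we give a graphical condition that is necessary and sufficient. The instrumental variable model violates it and so is not closed. The condition remains sufficient when several hidden parents are allowed. For quasi-Markovian networks we also show that a distribution with a Lebesgue density is a limit exactly when it belongs to the model of an explicit larger graph, and we find the graphs whose models contain all such limits. Finally we exhibit a network, not quasi-Markovian, whose model contains a sequence of regular Gaussian distributions but not their regular Gaussian limit.
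\end{abstract}

\section{Introduction}

\citet{lauritzen:24} proves that a conditional independence shared by a sequence of probability measures is inherited by their limit in total variation. The model of a fully observed directed acyclic graph is therefore closed, a fact that underlies recent results on faithfulness and testability \citep{boeken:24,boeken:26}.

In causal inference some of the variables are usually hidden. The model then says only that the observed distribution is a marginal of some Markov distribution \citep{evans:16}, and the joint distributions need not converge when their marginals do. Such models are closed on finite state spaces, because the number of hidden states can then be bounded \citep{rosset:18,zhang:22}. On general state spaces, closure under weak or setwise convergence is known to fail \citep[Thm.\ 4.3]{saldi:20}, whereas the question for total variation appears not to have been answered. It matters because a model that is not closed cannot be described by conditional independences and non-strict polynomial inequalities between probabilities of events, however many of these are used.

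We answer the question for all quasi-Markovian graphs, that is, graphs in which each observed variable has exactly one hidden parent. By Theorem~\ref{thm:main} there are precisely two obstructions to closure, modelled on an instrumental variable and on a Bell experiment with dependent settings. The sufficient condition in the theorem holds for general graphs as well.

We then turn to limits with a Lebesgue density. Here the closest earlier result is the theorem of \citet{gunsilius:21}, conjectured by \citet{pearl:95}, that the instrumental variable model imposes no restriction when the treatment is continuous; see also \citet{bonet:01}. For every quasi-Markovian graph, Theorem~\ref{thm:closure} identifies the limits that have a density, and Theorem~\ref{thm:density} decides whether all of them belong to the model. Example~\ref{ex:gauss} shows that with several hidden parents closure can fail even within the regular Gaussian family. We do not obtain a necessary and sufficient condition for such graphs.

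\section{Preliminaries}

All functions are Borel, and $\Vert P-Q\Vert=\sup_F|P(F)-Q(F)|$. A uniform variable is uniform on $[0,1]$ unless another set is named. We freely use that a tuple of real variables can be coded as a single one, that a uniform variable can be split into countably many independent ones, and that a draw from a Markov kernel is a function of its argument and an independent uniform variable.

\subsection{Models with hidden variables}

Let $\G$ be a finite directed acyclic graph with observed vertices $V$ and hidden vertices $H$. Hidden vertices have no parents, which is no loss of generality \citep{evans:16}. A vertex $v\in V$ has observed parents $\pa(v)$ and a non-empty set $H_v$ of hidden parents; a hidden vertex with one child is just private noise. The \emph{model} $M(\G)$ consists of the laws on $\RR^V$ of the solutions to
$$X_v=f_v(X_{\pa(v)},U_{H_v}),\qquad v\in V,$$
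where the $U_h$, $h\in H$, are independent and uniform and the $f_v$ are arbitrary. Its closure in total variation is $\Mbar(\G)$. The graph is \emph{quasi-Markovian} if $|H_v|=1$ for all $v$.

The \emph{districts} are the classes of the smallest equivalence relation on $V$ that relates any two vertices with a common hidden parent. If $v$ lies in the district $D$, its \emph{settings} are the vertices in
$$S_v=\pa(v)\setminus D.$$
For $E\subseteq D$ we put $S_E=\bigcup_{v\in E}S_v$ and $H_E=\bigcup_{v\in E}H_v$. When $D$ is fixed we write $U$ for $U_{H_D}$. We fix an ordering of $V$ in which parents precede their children, and $X_{<u}$ denotes the variables before $u$.

A walk is \emph{open} given $C$ if its colliders are in $C$ and its other vertices are outside $C$, repeated vertices being counted by occurrence. Two sets are \emph{$d$-separated} by $C$ if no open walk joins them. This is equivalent to the usual definition by paths \citep{shachter:98} and implies conditional independence \citep{lauritzen:90}. In particular, if $I\subseteq V$ is \emph{ancestral}, meaning that it contains the observed parents of its members, then
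\begin{equation}\label{eq:blanket}
U\cip X_I\cd X_{E\cup S_E},\qquad\text{where } E=I\cap D.
\end{equation}

The first lemma allows us to treat one district at a time.

\begin{lemma}\label{lem:district}
We have $P\in M(\G)$ if and only if, for each district $D$, a vector $X\sim P$ can be coupled with a vector $U=U_{H_D}$ of independent uniform variables so that
\begin{itemize}
\item[\rm(a)] $X_v$ is almost surely a function of $(X_{\pa(v)},U_{H_v})$ for $v\in D$;
\item[\rm(b)] $U\cip X_u\cd X_{<u}$ for $u\in V\setminus D$.
\end{itemize}
\end{lemma}
\begin{proof}
Necessity follows from (\ref{eq:blanket}). Conversely, take the vectors $U_{H_D}$ to be conditionally independent given $X$. For Borel sets $F_D$, the martingale $\Pr(U_{H_D}\in F_D\cd X_{\le u})$, started at the unconditional probability, moves only at the steps $u\in D$, by (b). As at most one of these martingales moves at each step, their product is a martingale. Its initial and final expectations give
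$$\prod_D\Pr(U_{H_D}\in F_D)=\Pr(U_{H_D}\in F_D\text{ for all }D).$$
So all the $U_h$ are independent, and (a) supplies the equations.
\end{proof}

\begin{lemma}\label{lem:replace}
Suppose that $(U,X)$ is generated recursively, that $X\sim P_n$, and that $r$ of the steps draw a subvector $X_b$ from its $P_n$-conditional distribution given a subvector $X_\pi$. If the $P$-conditional distributions are used in these steps instead, the new law $P_n'$ of $X$ satisfies $\Vert P_n'-P_n\Vert\le 2r\Vert P_n-P\Vert$.
\end{lemma}
\begin{proof}
Let $\kappa_n$ and $\kappa$ be the two kernels in such a step and let $P_n^\pi$ be the law of $X_\pi$. Then
$$\int\Vert\kappa_n-\kappa\Vert\,\dd P_n^\pi=\Vert P_n^\pi\otimes\kappa_n-P_n^\pi\otimes\kappa\Vert\le2\Vert P_n-P\Vert .$$
If the two recursions are coupled maximally for as long as they agree, this bounds the probability that they first differ at that step.
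\end{proof}

\subsection{Static systems}

Fix finite sets $J$, $H$ and $D$, probability measures $\mu_j$ on $\RR$ for $j\in J$, and sets $J_v\subseteq J$ and $\emptyset\ne H_v\subseteq H$ for $v\in D$. A \emph{static system} has the form
$$Y_v=\varphi_v(\eps_{J_v},U_{H_v}),\qquad v\in D,$$
where the $\eps_j\sim\mu_j$ and the uniform variables $U_h$ are all independent. By its \emph{law} we mean the law of $(\eps,Y)$. The next lemma is where limiting hidden variables are constructed.

\begin{lemma}\label{lem:static}
Let $Q_n$ be laws of static systems and let $R$ be a finite measure such that $\delta_n=\sup_F\{R(F)-Q_n(F)\}\to0$. Then $R\le Q$ for the law $Q$ of some static system. In particular, these laws form a closed set in total variation.
\end{lemma}
\begin{proof}
Code all values in $[0,1]$. The $\eps$-marginal of $R$ is at most $\mu=\bigotimes\mu_j$. For continuous $g:[0,1]^D\to[0,1]$, the measure $F\mapsto\int\mathbf 1_F(e)g(y)\,\dd R$ thus has a density $r_g\le1$ with respect to $\mu$, and in the $n$th system
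$$\E\{r_g(\eps)-\E(g(Y)\cd\eps)\}^+\le\delta_n.$$

Take a sequence of independent copies of each $\eps_j$ and each $U_h$. For $i\in\mathbb N^{J\cup H}$ let $Z^n_i$ be the value of $(\eps,Y)$ that the $n$th system computes from the copies selected by $i$. Let $\bar g_m$ be the average of $g(Y)$ over the $m$ entries whose $J$-indices all equal $1$ and whose $H$-indices have a common value not exceeding $m$. These entries have the same $\eps$ and are conditionally i.i.d.\ given it, so
\begin{equation}\label{eq:replicas}
\E\{r_g(\eps)-\bar g_m\}^+\le\delta_n+m^{-1/2}.
\end{equation}
By compactness, a subsequence of the arrays $Z^n$ converges in law to an array $Z$. Since $\eps$ has a fixed law and $r_g$ is a limit in $L_1(\mu)$ of continuous functions, (\ref{eq:replicas}) holds for $Z$ with $\delta_n$ replaced by $0$.

The law of $Z$ is invariant under separate permutations of each index. The Aldous--Hoover theorem \citep[Cor.\ 7.23]{kallenberg:05} states that such an array can be represented as
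$$Z_i=\Phi\bigl((\xi_{K,i_K})_{K\subseteq J\cup H}\bigr)$$
with independent uniform variables $\xi_{K,i_K}$. Write $(\eps,Y)$ for the entry with index $(1,\dots,1)$ and $\xi_K$ for its arguments. Two entries whose indices agree exactly on $J_v\cup H_v$ have the same $Y_v$, since this closed condition holds in every $Z^n$. They are also conditionally i.i.d.\ given their common arguments. Hence $Y_v$ is almost surely a function of the $\xi_K$ with $K\subseteq J_v\cup H_v$. In the same way $\eps_j$ is a function of $(\xi_\emptyset,\xi_{\{j\}})$. The copies of $\eps_j$ in $Z$ are i.i.d.\ with law $\mu_j$, and conditionally i.i.d.\ given $\xi_\emptyset$, so $\eps_j\cip\xi_\emptyset$ by the law of large numbers. We may therefore generate $\xi_{\{j\}}$ as a function of $(\xi_\emptyset,\eps_j,\eta_j)$, where $\xi_\emptyset$, the $\eps_j$ and the uniform variables $\eta_j$ are independent.

Collect $\xi_\emptyset$, the $\eta_j$, and the $\xi_K$ with $K\subseteq J$ and $|K|\ge2$ into a vector $\zeta$. Assign each $\xi_K$ with $K\cap H\neq\emptyset$ to one $h\in K\cap H$, and code the variables assigned to $h$ as a uniform variable $U_h$. Then
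$$Y_v=\varphi_v(\zeta,\eps_{J_v},U_{H_v}),$$
which is a static system for each fixed value of $\zeta$; call its law $Q_\zeta$. As $m\to\infty$, the average $\bar g_m$ converges to the conditional expectation of $g(Y)$ given $(\xi_K)_{K\subseteq J}$, which is $\E(g(Y)\cd\zeta,\eps)$. Thus (\ref{eq:replicas}) yields
$$r_g(\eps)\le\E(g(Y)\cd\zeta,\eps)\quad\text{a.s.}$$
For almost every $\zeta$ this holds for all $g$ in a countable uniformly dense set. Then $R\le Q_\zeta$ on product sets, and hence on all Borel sets.
\end{proof}

\subsection{A sign on an ellipse}

Let $\theta$ be uniform on the circle $\RR/2\pi\mathbb Z$ and put
$$A=\cos\theta,\quad B=\cos(\theta-1),\quad\alpha=\sgn\sin\theta,\quad\beta=\sgn\sin(\theta-1).$$
Each of the pairs $(A,B)$, $(A,\alpha)$ and $(B,\beta)$ determines $\theta$. Also, $\alpha$ is a fair sign independent of $A$, and $\beta$ is a fair sign independent of $B$.

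\begin{lemma}\label{lem:ellipse}
There are functions $c_n$ with values $\pm1$ such that
$$\Pr\{\alpha\beta=c_n(A)c_n(B)\}\to1,$$
but there are no functions $g,g'$ with $\alpha\beta=g(A)g'(B)$ almost surely.
\end{lemma}
\begin{proof}
Choose positive integers $m_n$ whose distance from $2\pi\mathbb Z$ tends to zero, and define $c_n(\cos\theta)=\sgn(\sin m_n\theta/\sin\theta)$ outside a finite set. The signs $\alpha c_n(A)=\sgn\sin m_n\theta$ and $\beta c_n(B)=\sgn\sin(m_n\theta-m_n)$ agree with probability tending to one.

If $g$ and $g'$ existed, we could take their values to be $\pm1$. The function $\phi(\theta)=\alpha g(A)=\beta g'(B)$ would then satisfy $\phi(-\theta)=-\phi(\theta)=\phi(2-\theta)$ almost everywhere. It would be invariant under rotation by $2$, which is ergodic, so it would be constant. This is impossible for an odd function with values $\pm1$.
\end{proof}

\section{The main result}

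We write $\G-D$ for the graph obtained by deleting the vertices of $D$.

\begin{theorem}\label{thm:main}
The model $M(\G)$ is closed in total variation if, for every district $D$ and all $v,w\in D$,
\begin{itemize}
\item[\rm(C1)] $S_v\subseteq S_w$ and $H_v\subseteq H_w$ whenever $v$ is an ancestor of $w$;
\item[\rm(C2)] $S_v\setminus S_w$ and $S_w\setminus S_v$ are $d$-separated by $S_v\cap S_w$ in $\G-D$.
\end{itemize}
If $\G$ is quasi-Markovian, these conditions are also necessary.
\end{theorem}

\begin{proof}[Proof of sufficiency]
Let $P_n\in M(\G)$ converge to $P$ and fix a district $D$. We shall construct the coupling required by Lemma~\ref{lem:district}. By (C1) and successive substitution, the equations for $P_n$ can be written so that
\begin{equation}\label{eq:reduced}
X_v=f^n_v(X_{S_v},U_{H_v}),\qquad v\in D.
\end{equation}

\emph{Step 1: a recursion for the settings.} Divide $S_D$ into blocks $b_1,\dots,b_r$, placing two settings in the same block when they have the same children in $D$. Let $N_j$ be this set of children for $b_j$, and number the blocks so that $|N_j|$ is non-increasing. Put
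$$L_j=\bigcup\{b_i: N_i\supsetneq N_j\},\qquad W_j=b_1\cup\dots\cup b_{j-1},$$
so that $L_j\subseteq W_j$ and $b_j\cup L_j=\bigcap_{v\in N_j}S_v$. Let $E_j$ be the set of ancestors of $b_j\cup L_j$ that lie in $D$, and let $\pi_j=L_j\cup E_j$. A vertex $d\in E_j$ is a proper ancestor of every $v\in N_j$. Hence $d\notin N_j$, and (C1) gives
\begin{equation}\label{eq:nested}
S_d\subseteq L_j\quad\text{and}\quad H_d\subseteq H_v\qquad\text{for }d\in E_j,\ v\in N_j.
\end{equation}

We first claim that
\begin{equation}\label{eq:sep}
b_j\text{ and }W_j\setminus L_j\text{ are $d$-separated by }L_j\text{ in }\G-D.
\end{equation}
There is a centred regular Gaussian vector whose conditional independences are exactly the $d$-separations of $\G-D$ \citep{spirtes:93}. Let $\Pi_S$ be the orthogonal projection onto the span of its coordinates in $S$. Then $S\cap T$ separates $S\setminus T$ from $T\setminus S$ if and only if $\Pi_S$ and $\Pi_T$ commute, and in that case
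$$\Pi_{S\cap T}=\Pi_S\Pi_T,\qquad\Pi_{S\cup T}=\Pi_S+\Pi_T-\Pi_S\Pi_T.$$
By (C2), the projections of all sets obtained from the $S_v$ by unions and intersections therefore commute. Two such sets are $b_j\cup L_j$ and $W_j=\bigcup_{i<j}(b_i\cup L_i)$, which proves (\ref{eq:sep}).

Next we claim that $b_j$ and $(W_j\setminus L_j)\cup H_D$ are $d$-separated by $\pi_j$ in $\G$. By (\ref{eq:sep}), an open walk from the first set to the second must meet $D$. Let $d$ be its first vertex in $D$ and let $y$ be the preceding vertex.

Suppose that $y\leftarrow d$. Following the walk backwards from $d$, we find a directed path to its starting point in $b_j$ or to a collider in $L_j$. So the non-collider $d$ lies in $E_j$, a contradiction.

Suppose that $y\to d$. Then $y\in S_d\setminus L_j$, so $d\notin E_j$ by (\ref{eq:nested}), and $d$ is not an ancestor of any vertex in $\pi_j$. The rest of the walk is thus a directed path from $d$ to a block $b_i$ with $i<j$. Then $d\in E_i$, so $y\in L_i\subseteq W_j$, and the part of the walk that ends at $y$ contradicts (\ref{eq:sep}).

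This proves the second claim. Since $X_{E_j}$ is a function of $(X_{L_j},U)$, the variables $(U,X_{D\cup S_D})$ for $P_n$ can be generated by drawing $U$ and then, for $j=1,\dots,r$, drawing $X_{b_j}$ from its $P_n$-conditional distribution given $X_{\pi_j}$. Each $X_v$ is computed from (\ref{eq:reduced}) as soon as its settings are available.

\emph{Step 2: passage to the limit.} In this step $X$ and $P$ refer only to the coordinates in $D\cup S_D$, and each $X_{b_j}$ is coded as one real variable. Let $G_j(\cdot\cd x)$ be its distribution function given $X_{\pi_j}=x$ under $P$, and let $g_j(x,\cdot)$ be the corresponding quantile function. With independent uniform variables $\eps_j$, consider
\begin{equation}\label{eq:frozen}
X_{b_j}=g_j(X_{\pi_j},\eps_j),\qquad X_v=f_v^n(X_{S_v},U_{H_v}).
\end{equation}
The law $P_n'$ of the solution converges to $P$, by Step 1 and Lemma~\ref{lem:replace}. By (\ref{eq:nested}) and induction on $j$, the solution has the form
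$$X_v=\varphi^n_v(\eps_{J_v},U_{H_v}),\qquad J_v=\{j:v\in N_j\}.$$

To recover the $\eps_j$ from the settings we use the distributional transform
$$\rho_j(x,y,\eta)=(1-\eta)\,G_j(y-\cd x)+\eta\,G_j(y\cd x).$$
If $Y$ has distribution function $G_j(\cdot\cd x)$ and $\eta$ is an independent uniform variable, then $\rho_j(x,Y,\eta)$ is uniform and $g_j(x,\rho_j(x,Y,\eta))=Y$ almost surely \citep{ruschendorf:09}. For any family of functions $\varphi=(\varphi_v)$ consider the recursion
\begin{equation}\label{eq:extended}
X_{b_j}=g_j(X_{\pi_j},\omega_j),\quad\eps_j=\rho_j(X_{\pi_j},X_{b_j},\eta_j),\quad X_v=\varphi_v(\eps_{J_v},U_{H_v}),
\end{equation}
driven by independent uniform variables $U_h,\omega_j,\eta_j$.

Given $U$ and the earlier steps, $\eps_j$ is uniform. So $(\eps,X_D)$ has the law $Q_\varphi$ of the static system $\varphi$. Further, $X_{b_j}=g_j(X_{\pi_j},\eps_j)$ almost surely, so $X$ is a function of $(\eps,X_D)$, and later steps depend on step $j$ only through $\eps_j$. Consequently, given $(U,\eps)$, the $\eta_j$ are independent, and the law of $\eta_j$ depends only on $(X_{\pi_j},\eps_j)$. The law of $(\eta,X)$ is thus the image $Q_\varphi\Gamma$ of $Q_\varphi$ under a Markov kernel $\Gamma$ that does not depend on $\varphi$.

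For $\varphi=\varphi^n$, the solution of (\ref{eq:extended}) solves (\ref{eq:frozen}), and hence also solves (\ref{eq:frozen}) with $\omega$ in place of $\eps$. It is therefore independent of $\eta$. With $\lambda$ denoting the law of $\eta$, we obtain
$$Q_{\varphi^n}\Gamma=\lambda\otimes P_n'\longrightarrow\lambda\otimes P.$$
Since $\eps$ is a fixed function of $(\eta,X)$, the laws $Q_{\varphi^n}$ also converge in total variation. By Lemma~\ref{lem:static} their limit is $Q_\varphi$ for some $\varphi$, and then $Q_\varphi\Gamma=\lambda\otimes P$.

For this $\varphi$ we can thus fix a value of $\eta$ in (\ref{eq:extended}) and still have $X\sim P$. Substituting for $\eps$, and using (\ref{eq:nested}) and induction on $|S_v|$, we arrive at a representation of $P$ of the form
\begin{equation}\label{eq:limit}
X_{b_j}=g_j(X_{\pi_j},\omega_j),\qquad X_v=f_v(X_{S_v},U_{H_v}).
\end{equation}

\emph{Step 3: return to the original ordering.} Draw the remaining coordinates of $X$ from their $P$-conditional distribution given $X_{D\cup S_D}$, using fresh randomness. Then $X\sim P$ and (a) of Lemma~\ref{lem:district} holds. To obtain (b), it is enough to prove (\ref{eq:blanket}) for every initial segment $I$ of $V$. We do so by downward induction. For $I=V$ it holds by construction.

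Assume it for $I$, let $v$ be the last vertex of $I$, and put $I'=I\setminus\{v\}$, $E=I\cap D$ and $E'=I'\cap D$. If $v\notin D$, then $E'=E$ and the statement for $I'$ is immediate. If $v\in D$, put $C=E'\cup S_E$. By (\ref{eq:blanket}) for $I'$ and (\ref{eq:reduced}), we have $X_v\cip X_{I'}\cd X_C$ under every $P_n$. Conditional independence passes to limits in total variation \citep[Thm.\ 1]{lauritzen:24}, so the same holds under $P$. Together with the induction hypothesis $U\cip X_{I'}\cd(X_C,X_v)$, this gives
$$U\cip X_{I'}\cd X_C.$$
If $b_j\subseteq S_E$, then $L_j\subseteq S_E$, and $E_j\subseteq E'$ because $E_j$ consists of proper ancestors of a member of $E$. So $C$ is ancestral in the graph of the recursion (\ref{eq:limit}), and (\ref{eq:blanket}) for that graph gives
$$U\cip X_C\cd X_{E'\cup S_{E'}}.$$
The last two displays imply (\ref{eq:blanket}) for $I'$. Hence $P\in M(\G)$.
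\end{proof}

\begin{proof}[Proof of necessity]
Let $\G$ be quasi-Markovian, so that $U$ is a single variable available to all of $D$. Let $\sigma$ be a fair sign obtained from $U$. Variables not mentioned below are set to zero.

\emph{Failure of (C1).} There is then a directed path from $v$ to $w$ and a vertex $z\in S_v\setminus S_w$. Let $P$ be the law under which $X_z=A$, $X_w=\beta$, and all other variables on the path equal $B$.

To approximate $P$, let $z$ generate $A$, and let $v$ choose the angle $\theta$ with $\cos\theta=A$ and $\alpha=\sigma c_n(A)$. This angle is uniform. Copy $B$ along the path and put $X_w=\sigma c_n(B)$. The resulting law is in $M(\G)$, and $X_w=\beta$ with probability tending to one by Lemma~\ref{lem:ellipse}. Thus $P\in\Mbar(\G)$.

Suppose that $P\in M(\G)$. The observed parents of $z$ are constant and $z\notin D$, so $A\cip U$. Now $B=X_v$ is a function of $(A,U)$, and $z$ is not a parent of $w$. Therefore $\alpha=g(A,U)$ and $\beta=g'(B,U)$ for functions $g,g'$ with values $\pm1$. For fixed $u$, the sets
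$$F_u=\{\theta:\alpha=g(A,u)\},\qquad F_u'=\{\theta:\beta=g'(B,u)\}$$
each have half the measure of the circle. For almost every $u$, the law of $\theta$ given $U=u$ is concentrated on $F_u$ and gives $A$ its unconditional law. As $\theta\mapsto A$ is injective on $F_u$, this law is uniform on $F_u$. It is also concentrated on $F_u'$, so $F_u=F_u'$ up to a null set. Then $\alpha g(A,u)=\beta g'(B,u)$ almost everywhere on the circle, contradicting Lemma~\ref{lem:ellipse}.

\emph{Failure of (C2) when (C1) holds.} Here $S_v$ and $S_w$ are incomparable, so neither of $v$ and $w$ is an ancestor of the other. Put $C=S_v\cap S_w$ and take a shortest walk in $\G-D$ from $S_v\setminus C$ to $S_w\setminus C$ that is open given $C$. Let its ends be $s$ and $t$. No interior vertex lies in $(S_v\cup S_w)\setminus C$. Its $k$ colliders cut it into pieces numbered $0,\dots,k$, each of which has a single source from which its arrows point away. If $k=0$ we may assume, by exchanging $v$ and $w$, that the last arrow points to $t$.

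We give a value to every occurrence of a vertex on the walk, and let each variable be the list of its values. The source of piece $0$ generates $A$, which is copied to all vertices of that piece except the last. The last vertex draws $B$ from its conditional law given $A$. If $k=0$, this vertex is $t$ and its value is $B$. Otherwise, the source of piece $i\ge1$ generates an independent variable $K_i$, uniform on $\RR/4\mathbb Z$, which is copied to the non-colliders of that piece. The colliders get the values
$$O_1=B+K_1,\qquad O_i=K_i-K_{i-1}\quad(2\le i\le k),$$
computed modulo $4$. All this can be done by equations in $\G-D$. The vector $O$ is independent of $(A,B)$, and for $k\geq1$ the value at $t$ is $O_1+\dots+O_k-B$. In either case $X_{S_v}$ is equivalent to $(A,O)$, and $X_{S_w}$ is equivalent to $(B,O)$.

Define $P$ by $X_v=\sigma$ and $X_w=\sigma\alpha\beta$. Define $P_n\in M(\G)$ by $X_v=\sigma c_n(A)$ and $X_w=\sigma c_n(B)$. Since $\sigma c_n(A)$ is a fair sign independent of the variables outside $D$, Lemma~\ref{lem:ellipse} gives $P_n\to P$.

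If $P$ were in $M(\G)$, then $U\cip X_{S_v\cup S_w}$, because all ancestors of these settings in $D$ are constant. We would also have
$$\alpha\beta=X_vX_w=g(A,O,U)\,g'(B,O,U)\quad\text{a.s.}$$
for some $g$ and $g'$. Fixing a typical value of $(O,U)$ contradicts Lemma~\ref{lem:ellipse}.
\end{proof}

For illustration, write $v\leftrightarrow w$ for a shared hidden parent. The front-door graph $1\to2\to3$, $1\leftrightarrow3$ and the Bell graph $1\to2\leftrightarrow3\leftarrow4$ have closed models. The instrumental variable graph $1\to2\to3$, $2\leftrightarrow3$ does not. Neither does the Verma graph $1\to2\to3\to4$, $2\leftrightarrow4$, nor the Bell graph with the extra arrow $1\to4$.

The conditions are not necessary for general graphs. If each pair among $1,2,3$ has its own hidden parent and there is an arrow $1\to2$, then (C1) fails. Yet the model contains every law, since $X_1$ and $X_2$ can be generated from the two hidden parents of $3$.

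\section{Limits with densities}

A \emph{bow} is an arrow $v\to w$ between observed vertices that have a common hidden parent. To \emph{complete} it is to make all parents of $v$, hidden or observed, parents of $w$. Let $\G^*$ be the graph obtained by completing bows until nothing changes. It has the same districts as $\G$ and is compatible with the same ordering.

\begin{theorem}\label{thm:closure}
\begin{itemize}
\item[\rm(i)] For any $\G$, each $P\in M(\G^*)$ with a Lebesgue density is a limit in total variation of members of $M(\G)$ with Lebesgue densities.
\item[\rm(ii)] Suppose that every arrow of $\G^*$ within a district is a bow. Then each $P\in\Mbar(\G)$ with a density with respect to a product of $\sigma$-finite measures belongs to $M(\G^*)$.
\end{itemize}
In particular, if $\G$ is quasi-Markovian and $P$ has a Lebesgue density, then $P\in\Mbar(\G)$ if and only if $P\in M(\G^*)$.
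\end{theorem}
\begin{proof}
(i) By induction it suffices to treat $P\in M(\G_1)$, where $\G_1$ arises from $\G$ by completing one bow $v\to w$. Code all the inputs of $v$ as a number $C\in[0,1)$. Adjoin a fresh uniform variable $K$ to a common hidden parent of $v$ and $w$. Then $\Theta=C+K\bmod1$ is uniform and independent of $X$.

Let $\Psi_m:\RR\times[0,1)\to\RR$ map $I\times[0,1)$ onto $I$ for each dyadic interval $I$ of length $2^{-m}$, preserving Lebesgue measure and bijectively up to null sets. Replace $X_v$ by $\Psi_m(X_v,\Theta)$. All children of $v$ can recover the old $X_v$, and $w$ can also recover $C$, so the new law belongs to $M(\G)$. The map from the old density $p$ to the new density $p_m$ is a linear isometry of $L_1$. It fixes the function $\bar p_m$ obtained by averaging $p$ in $x_v$ over these intervals. Hence $\Vert p_m-p\Vert_1\le2\Vert\bar p_m-p\Vert_1\to0$.

(ii) Since $M(\G)\subseteq M(\G^*)$, we may assume that $\G=\G^*$. Let $P_n\in M(\G)$ converge to $P$ and fix a district $D$. Every arrow within $D$ is a completed bow, so substitution again gives (\ref{eq:reduced}). We may take the dominating measure to be a product of probability measures $\mu_u$. Choose conditional densities $p_u(x_u\cd x_{<u})$ for $P$ that integrate to one for all $x_{<u}$, and put
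$$\ell(x)=\prod_{u\in V\setminus D}p_u(x_u\cd x_{<u}).$$
Consider any static system with $\eps=X_{V\setminus D}$, $Y=X_D$ and $J_v=S_v$. Weighting its joint distribution by $\ell$ replaces each draw from $\mu_u$ by a draw from $p_u$. The result is a probability measure under which $U$ has its original law and (a) and (b) of Lemma~\ref{lem:district} hold. So we need a static system whose law $Q$ satisfies $\ell Q=P$.

Let $Q_n$ be the law of the static system (\ref{eq:reduced}). Property (b) for $P_n$ and Lemma~\ref{lem:replace} give $\ell Q_n\to P$. Since $\ell>0$ almost surely under $P$, we can define $R=\ell^{-1}P$. For $\delta>0$ and any Borel set $F$,
$$R(F\cap\{\ell>\delta\})-Q_n(F)\le\Vert P-\ell Q_n\Vert/\delta.$$
Letting $n\to\infty$ and then $\delta\to0$ shows first that $R$ is finite, and then that Lemma~\ref{lem:static} applies. It provides $Q\ge R$. The probability measure $\ell Q$ is at least $P$, so it equals $P$.
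\end{proof}

The finite case mentioned in the introduction extends as follows.

\begin{corr}
For any $\G$, each $P\in\Mbar(\G)$ that is concentrated on a countable set belongs to $M(\G)$.
\end{corr}
\begin{proof}
Subdivide every arrow $v\to w$ between observed vertices by a new observed vertex with a private hidden parent. Extend each law by placing a copy of $X_v$ at that vertex. This preserves distances, and a law is in the old model exactly when its extension is in the new one. The new graph has no arrows within districts, so Theorem~\ref{thm:closure}(ii) applies with counting measures.
\end{proof}

It remains to decide when the completion adds distributions with densities. We need two lemmas. The first is the absolutely continuous case of the construction in \citet{gunsilius:21}, for which we include a short proof.

\begin{lemma}\label{lem:encode}
Let $\kappa(\cdot\cd c)$ be a Markov kernel on $\RR$ with Lebesgue densities, and let $U$ be uniform. There are functions $f$ and $g$ such that, for every $c$, the variable $Y=f(c,U)$ has law $\kappa(\cdot\cd c)$ and $g(Y,U)=c$ almost surely.
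\end{lemma}
\begin{proof}
A law with density $p$ is a mixture of uniform laws on sets $F=\{p>l\}\cap[n,n+1)$ of positive measure, with $n$ an integer. Draw such a set for $\kappa(\cdot\cd c)$. Let $\iota$ be an injection of $\RR$ into the set $\mathcal C$ of numbers in $[0,1)$ with decimal digits $0$ and $1$ only. Take independent uniform variables $K_1,K_2,\ldots$, and let $Y$ be the first of the points $n+(\iota(c)+K_i\bmod1)$ that lies in $F$. Then $Y$ is uniform on $F$. Since $\mathcal C-\mathcal C$ is a null set, the translates $\mathcal C+K_i$ are almost surely disjoint modulo $1$. Thus $Y$ and the $K_i$ determine $c$.
\end{proof}

\begin{lemma}\label{lem:erase}
Let $Z$ be uniform on $[0,1]^2$ and independent of $C$, and let $\Lambda$ be any real random variable on the same space. For $y\in\RR^2$, let $\Delta(y)$ be the total variation distance between the law of $(C,\Lambda+\langle y,Z\rangle\bmod1)$ and the law of $C$ paired with an independent uniform variable. Then $\int\Delta(y)^2\,\dd y<1$.
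\end{lemma}
\begin{proof}
By conditioning and Jensen's inequality we may take $C$ to be constant. The $m$th Fourier coefficient of $\Lambda+\langle y,Z\rangle$ is
$$a_m(y)=\int_{[0,1]^2}\E(e^{2\pi\mathrm im\Lambda}\cd Z=z)\,e^{2\pi\mathrm im\langle y,z\rangle}\,\dd z.$$
For $m\ne0$, Plancherel's theorem gives $\int|a_m(y)|^2\,\dd y\le m^{-2}$. Since $4\Delta(y)^2\le\sum_{m\ne0}|a_m(y)|^2$, the integral of $\Delta^2$ is at most $\pi^2/12$.
\end{proof}

Now let $\G$ be quasi-Markovian, and let $T_w$ be the set of settings of $w$ in $\G^*$. For $w$ in the district $D$, these sets satisfy
$$T_w=S_w\cup\bigcup_{v\in\pa(w)\cap D}T_v.$$
Call $v\in D$ \emph{central} if $T_v$ is comparable by inclusion with $T_a$ for every $a\in D$.

\begin{theorem}\label{thm:density}
Let $\G$ be quasi-Markovian. Every $P\in\Mbar(\G)$ with a Lebesgue density belongs to $M(\G)$ if and only if
\begin{itemize}
\item[\rm(C3)] for every district $D$, every $w\in D$ and every $z\in T_w\setminus S_w$, there is a central vertex $v\in\pa(w)\cap D$ with $z\in T_v$.
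\end{itemize}
\end{theorem}
\begin{proof}[Proof of sufficiency]
Let $P\in\Mbar(\G)$ have a Lebesgue density and fix $D$. The proof of Theorem~\ref{thm:closure}(ii) gives a static system $X_a=\varphi_a(X_{T_a},U)$ whose law $Q$ satisfies $\ell Q=P$. We modify the system without changing $Q$, so that each central vertex passes on its settings.

List $D$ in order of non-decreasing $|T_a|$, and treat the central vertices in this order. If $v$ is central, then $T_a\subseteq T_v$ for all $a$ listed earlier and $T_a\supseteq T_v$ for all $a$ listed later. Let $C$ consist of $X_{T_v}$ and the $X_a$ listed earlier. Using fresh hidden randomness, redraw $X_v$ from its conditional law given $C$. Then draw $\tilde U$ from the old conditional law of $U$ given $(C,X_v)$, and let the later vertices use $\tilde U$ in place of $U$. The new hidden variable consists of $U$ and the fresh randomness. From this and $X_{T_v}$, both $v$ and the later vertices can compute $C$, $X_v$ and $\tilde U$, so the system is still static. Its law is unchanged, because the variables outside $D\cup T_v$ are independent of everything involved in the redrawing.

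To redraw $X_v$, choose between the absolutely continuous and the singular part of its conditional law with the appropriate probabilities, and use Lemma~\ref{lem:encode} for the former. There is a Borel set $N$ with Lebesgue null $x_v$-sections that carries the singular parts. Almost surely, either $(C,X_v)\in N$, or $X_{T_v}$ can be recovered from $X_v$ and the hidden variable. Later modifications do not affect this property.

Now weight the final system by $\ell$. Then $X\sim P$, so the events $(C,X_v)\in N$ have probability zero. By (C3), each $w\in D$ can recover $X_{T_w}$ from $X_{\pa(w)}$ and the hidden variable. Thus (a) and (b) of Lemma~\ref{lem:district} hold for $\G$.
\end{proof}

\begin{proof}[Proof of necessity]
Let (C3) fail for $D$, $w$ and $z$. Then no member of
$$E=\{v\in\pa(w)\cap D:z\in T_v\}$$
is central. For $v\in E$ start with $K=T_v$, and replace $K$ by $K\cap T_a$ for as long as some $T_a$, $a\in D$, is incomparable with $K$. This ends at a set $K_v\subsetneq T_v$ that is comparable with every $T_a$. Being intersections of sets $T_a$, the $K_v$ are also comparable with each other. Let $v_1,\dots,v_k$ be the members of $E$ with $z\in K_v$, where $k\ge0$, numbered so that $K_{v_1}\subseteq\dots\subseteq K_{v_k}$. Choose $s_i\in T_{v_i}\setminus K_{v_i}$, and note that $s_i\ne z$.

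We define $P$ as follows. The variables outside $D$ are independent and uniform, and each codes a tuple of independent components, bijectively up to null sets:
\begin{itemize}
\item every $X_t$ with $t\notin D$ contains a threshold $q_t$, uniform on $[-1,1]$;
\item $X_z$ also contains a fair bit $\chi$ and vectors $Z_1,\dots,Z_k$, uniform on $[0,1]^2$;
\item $X_{s_i}$ also contains a standard Gaussian vector $Y_i\in\RR^2$.
\end{itemize}
Obtain independent uniform variables $\Lambda_a$, $a\in D$, from $U$. The fractional part of $X_a$ is $\Lambda_a$, except that the fractional part of $X_{v_i}$ is
$$\Theta_i=\Lambda_{v_i}+\langle Y_i,Z_i\rangle\bmod1.$$
The integer part of $X_a$ records the bits $\mathbf 1\{\Lambda_v<q_t\}$ for $v\in E$ and $t\in T_a$, and for $a=w$ it also records $\chi$. Given the variables outside $D$, the fractional parts are independent and uniform, so $P$ has a Lebesgue density. By construction $P\in M(\G^*)$, and hence $P\in\Mbar(\G)$.

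Suppose that $P$ has a representation in $M(\G)$, with hidden variable $U$ for $D$. Each $X_a$, $a\in D$, is then a function of $(X_{T_a},U)$. Under $P$ we have $X_u\cip X_{<u}$ for $u\notin D$, so property (b) shows that $U$ and the variables outside $D$ are mutually independent.

For $v\in E$, the variable $\Lambda_v$ is determined by $(X_v,X_{T_v})$, so it is a function of $(X_{T_v},U)$. Suppose it is a function of $(X_K,U)$ and that $t\in T_a\setminus K$. The bit $\mathbf 1\{\Lambda_v<q_t\}$ is a function of $(X_{T_a},U)$, and so is its integral over $X_t$, which equals $(1-\Lambda_v)/2$. By independence, $\Lambda_v$ is then almost surely a function of $(X_{K\cap T_a},U)$. Repeating this argument, we find that $\Lambda_v$ is a function of $(X_{K_v},U)$.

By Fubini's theorem we may now fix typical values of $U$ and of all the thresholds, with every $q_t<0$. For $Y=y$, all variables outside $D$ other than $X_z$ are fixed. So are all parents of $w$, apart from the fractional parts $\Theta_1,\dots,\Theta_k$. As $X_w$ records $\chi$, we conclude that for almost every $y$,
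\begin{equation}\label{eq:decode}
\chi\text{ is almost surely a function of }(\Theta_1,\dots,\Theta_k).
\end{equation}

On the other hand $s_j\notin K_{v_i}$ for $j\ge i$, so $\Lambda_{v_i}$ depends only on $\chi$, $Z$ and $y_1,\dots,y_{i-1}$. Let $\Delta_i=\Delta_i(y_1,\dots,y_i)$ be the distance from the law of
$$(\chi,\Theta_1,\dots,\Theta_i,Z_{i+1},\dots,Z_k)$$
to the uniform law, so that $\Delta_0=0$. Fix $y_1,\dots,y_{i-1}$ and let $C$ be this vector without $\Theta_i$. The law of $(C,Z_i,\Lambda_{v_i})$ is within $\Delta_{i-1}$ of a law under which $(C,Z_i)$ is exactly uniform. By Lemma~\ref{lem:erase}, for any $\delta>0$ we have $\Delta_i\le\Delta_{i-1}+\delta$ for all $y_i$ outside a set of finite Lebesgue measure. Hence $\Delta_k<1/2$ for a set of $y$ of positive probability. But (\ref{eq:decode}) implies $\Delta_k\ge1/2$ almost surely, a contradiction.
\end{proof}

We obtain the following counterpart of the corollary in \citet{lauritzen:24}.

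\begin{corr}
Let $\G$ be quasi-Markovian. The set of Lebesgue densities of members of $M(\G)$ is closed under almost everywhere convergence to a probability density if and only if {\rm(C3)} holds.
\end{corr}
\begin{proof}
Such convergence implies convergence in total variation \citep{scheffe:47}, so (C3) is sufficient by Theorem~\ref{thm:density}. If (C3) fails, the law $P\notin M(\G)$ constructed above is a limit of members of $M(\G)$ with densities, by Theorem~\ref{thm:closure}(i). A subsequence of these densities converges almost everywhere.
\end{proof}

Thus the instrumental variable and Verma models contain all their limits with Lebesgue densities. This property is lost if the confounder in the instrumental variable graph is given a third child that has a new observed parent of its own. When a variable has several hidden parents, not even Gaussianity prevents the loss.

\begin{example}\label{ex:gauss}
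Let $V=\{1,2,3,4\}$, with a hidden parent for each of the pairs $12$, $13$, $23$ and $34$, and with the arrow $3\to4$. For independent standard Gaussian variables $Z$ and $Z_{ij}$, let $P_\delta$ be the law of
\begin{align*}
X_1&=Z_{12}+Z_{13}, & X_3&=Z_{13}+Z_{23}+\delta Z,\\
X_2&=Z_{12}+Z_{23}, & X_4&=Z_{13}+Z_{34}.
\end{align*}
These laws are regular for all $\delta\ge0$, and $P_\delta\to P_0$ in total variation as $\delta\to0$. For $\delta>0$ we have $P_\delta\in M(\G)$: by Lemma~\ref{lem:encode}, vertex $3$ can use $U_{34}$ to draw $X_3$ given $(Z_{13},Z_{23})$ in such a way that vertex $4$ recovers $Z_{13}$.

Suppose that $P_0\in M(\G)$, and put $\xi_{ij}=\E(X_i\cd U_{ij})$ for distinct $i,j\le3$, where $U_{ji}=U_{ij}$. Since $X_i\cip X_j\cd U_{ij}$, we have $1=\E X_iX_j=\E\xi_{ij}\xi_{ji}$. By Bessel's inequality,
$$6=2\sum_{i<j}\E\xi_{ij}\xi_{ji}\le\sum_{i\ne j}\E\xi_{ij}^2\le\sum_{i\le3}\E X_i^2=6.$$
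Equality forces $X_3=\xi_{31}+\xi_{32}$. Then $U_{34}\cip(X_1,X_3)$, and therefore $X_4\cip X_1\cd X_3$. However, the conditional covariance of $X_1$ and $X_4$ given $X_3$ is $1/2$ under $P_0$. Hence $P_0\notin M(\G)$.
\end{example}

\section{Acknowledgements}

Several ideas used here come from elsewhere. Lemma~\ref{lem:district} is a version without densities of the district factorization of \citet{tian:02}. The use of exchangeable arrays to construct limits follows the theory of graph limits \citep{diaconis:08}, and the replicas in Lemma~\ref{lem:static} are as in the inflation argument of \citet{navascues:20}. Lemma~\ref{lem:ellipse} adapts the example of \citet{laczkovich:88} of a closed set without a measurable matching; related ergodic obstructions occur in games of incomplete information \citep{simon:03}. Condition (C1) corresponds to the partially nested information structures of \citet{ho:72}, and (C2) to the lattice models of \citet{andersson:93}. The weighting by $\ell$ is the static reduction of \citet{witsenhausen:88}. The proof of Lemma~\ref{lem:erase} follows the Fourier approach to projections of \citet{kaufman:68}.

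\end{document}
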